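# Association beliefs in nearly linear time, and the exact worst case of belief propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) is a standard way of estimating marginal association probabilities in tracking. Known bounds on its running time grow polynomially with the total association weight $W$ at a node. We show that the converged beliefs can be computed in time nearly linear in the number of feasible associations, and polylogarithmic in $W$ and the inverse accuracy. We also determine the exact worst-case deviation of BP itself after any number of iterations. Both upper bounds extend to multiple detections and shared measurements. A second algorithm minimises the Bethe free energy at a cost polynomial in $\log\log$ of the weights, and evaluates the Bethe permanent.

## I. Introduction

A multi-target tracker must decide, at every scan, how likely it is that each measurement came from each target. Since exact calculation is intractable, these probabilities are often replaced by the *beliefs* that BP produces on a bipartite graph. This paper concerns the cost of obtaining those beliefs.

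Williams and Lau [1] proved that BP converges in the classical association model, and bounded the number of iterations. For large $W$, their bound for accuracy $\epsilon$ is of order $W\log W\,\log(\epsilon^{-1}\log W)$. An iteration costs $O(|E|)$ operations, where $E$ is the set of feasible associations. Convergence is also known for perfect matchings [2], for log-concave degree constraints (without a rate) [3], and for multipath association [4], where the contraction factors of [1] are reused.

A better rate follows from the correlation decay analysis of Bayati et al. [5], later refined in [6]. It is stated for equal weights, and gives order $\sqrt W\log(\epsilon^{-1}\log W)$ iterations. Alternatively, one can minimise the Bethe free energy, which is convex in the classical model [2], by a general polynomial-time method such as the ellipsoid algorithm [7], [8]. We know of no earlier method that is both nearly linear in $|E|$ and polylogarithmic in $W$.

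### A. Contributions

- **Nearly linear time** (Theorem 3, the main result). The converged beliefs can be found to accuracy $\epsilon$ in $|E|\operatorname{polylog}(|E|(1+W)/\epsilon)$ expected operations. If a node may take part in up to $b$ associations, the bound gains a factor $b^3$, up to logarithms.
- **The exact worst case of BP** (Theorems 1 and 2). After $k\ge1$ iterations, the worst-case deviation from the converged beliefs equals
$$\frac{W}{1+W}\left(\frac{\sqrt{1+W}-1}{\sqrt{1+W}+1}\right)^{k}.$$
The upper bound holds for all log-concave cardinality weights. No local algorithm of the same radius improves it by more than a factor of two, so the speed of Theorem 3 cannot be reached by changing the message updates.
- **Arbitrarily large weights** (Theorem 4 and Corollary 1). In the classical model, the Bethe free energy can be minimised to within $\epsilon$ in $|E|^{3/2}\operatorname{polylog}(|E|C/\epsilon)$ expected operations, where $C$ bounds the logarithms of the weights. This includes the Bethe permanent, which corresponds to $W=\infty$.

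### B. Outline of paper

Section II describes the model and the linear solver that we use. Section III analyses BP, Section IV gives the nearly linear time algorithm, and Section V treats very large weights. Section VI discusses the origins of the techniques.

## II. Background

### A. Data association model

Targets $i$ and measurements $j$ are the nodes of a bipartite graph with edge set $E$ and no isolated nodes. Edge $ij$ has weight $\psi_{ij}>0$. An association event $A\subseteq E$ has probability proportional to
$$\prod_{ij\in A}\psi_{ij}\prod_v c_v(\deg_A v).$$
Each sequence $c_v$ is log-concave, positive on $\{0,\dots,b_v\}$ and zero afterwards, with $1\le b_v\le b$. By rescaling $\psi$ we take $c_v(0)=c_v(1)=1$, so that $c_v$ is non-increasing.

The *classical model* of [1] is the case $b=1$. Larger $b$ covers, for example, targets that produce a binomial number of measurements. Define
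$$\beta_v=\max_{0\le r<b_v}\frac{(r+1)c_v(r+1)}{c_v(r)}\in[1,b_v],$$
$$W_*=\max_i\sum_j\beta_j\psi_{ij},\qquad W^*=\max_j\sum_i\beta_i\psi_{ij},\qquad W=\min(W_*,W^*).$$
In the classical model $\beta_v=1$, and $W_*$ and $W^*$ are the parameters of [1].

### B. Belief propagation

Let $\sigma_r(x)$ be the elementary symmetric polynomials of a non-negative list $x$, with $\sigma_r=0$ for $r<0$. For a node with sequence $c$, put
$$Z_a(x)=\sum_r c(r+a)\sigma_r(x),\qquad \phi(x)=\frac{Z_1(x)}{Z_0(x)}\in(0,1].$$
The BP updates $\mu=g(\nu)$ and $\nu=h(\mu)$ are
$$\mu_{i\to j}=\phi_i\big((\psi_{ij'}\nu_{j'\to i})_{j'\ne j}\big),\qquad \nu_{j\to i}=\phi_j\big((\psi_{i'j}\mu_{i'\to j})_{i'\ne i}\big).$$
We start from $\nu_0=\mathbf 1$ and set $\mu_k=g(\nu_k)$ and $\nu_{k+1}=h(\mu_k)$. The belief at iteration $k$ is
$$\hat p_{ij,k}=\frac{\psi_{ij}\mu_{i\to j,k}\nu_{j\to i,k}}{1+\psi_{ij}\mu_{i\to j,k}\nu_{j\to i,k}}.$$
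A subscript $*$ marks converged messages and beliefs. The *deviation* is $\max_{ij}|\hat p_{ij,k}-\hat p_{ij,*}|$.

In the classical model $\phi(x)=1/(1+\sum_l x_l)$, and this is the algorithm of [1], except that our $\mu$ omits the factor $\psi_{ij}$. The beliefs of target $i$, together with $\hat p_{i0}=1-\sum_j\hat p_{ij}$, then form a probability distribution.

### C. Linear systems

We count operations on real numbers, including $\exp$ and $\log$. Inequalities between vectors, and functions of vectors, are taken componentwise. The following is [9, Theorem 2], with its diagonally dominant systems solved by the algorithm of [10].

**Solver.** *Let $Q\ge0$ be a square matrix with at most $s$ rows and at most $s$ non-zero entries. Suppose its spectral radius is below one and $\|(I-Q)^{-1}\|_\infty\le\tau$. Given a vector $a$ and $\eta\in(0,\frac12)$, one can find $\zeta$ with $\|(I-Q)\zeta-a\|_\infty\le\eta\|a\|_\infty$ in $s\operatorname{polylog}(s\tau/\eta)$ expected operations.*

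Converting from the norms used in [9] changes $\tau$ and $\eta$ by factors polynomial in $s$. The residual can be checked, so a failed run is simply repeated.

We apply the solver only to substochastic $Q$. In that case $\|(I-Q)^{-1}\|_\infty$ is the largest expected lifetime of the Markov chain that moves according to $Q$ and is killed with the missing probability.

## III. Belief propagation data association

### A. Sensitivity of a message

Fix a node and drop its subscript. Write
$$\pi_l=-\frac{\partial\log\phi}{\partial x_l},\qquad \kappa=1-\sum_l x_l\pi_l.$$
These quantities can be expressed through the minors
$$D_{rs}=\sigma_r\sigma_{s-1}-\sigma_{r-1}\sigma_s,\qquad 0\le r<s\le b.$$
For the empty list, $D_{01}=1$ and the other minors vanish. Appending a variable $t$ replaces $\sigma_r$ by $\sigma_r+t\sigma_{r-1}$, and hence replaces $D_{rs}$ by
$$D_{rs}+t(D_{r-1,s}+D_{r,s-1})+t^2D_{r-1,s-1},\tag{1}$$
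where $D_{rr}=D_{-1,s}=0$. Thus every $D_{rs}$ is a polynomial with non-negative coefficients.

Let $x_{-l}$ be the list without $x_l$, and abbreviate $c(r)$ to $c_r$. From $Z_a(x)=Z_a(x_{-l})+x_lZ_{a+1}(x_{-l})$ and the homogeneity of $\sigma_r$, we obtain
$$\pi_l=\frac{R(x_{-l})}{Z_0(x)Z_1(x)},\qquad \kappa=\frac{\Omega(x)}{Z_0(x)Z_1(x)},\tag{2}$$
where $R=Z_1^2-Z_0Z_2$ and $\Omega=\sum_{r,s\ge0}(s-r)c_rc_s\sigma_r\sigma_{s-1}$. Pairing the terms $(r,s)$ and $(s,r)$ gives
$$R=\sum_{r<s}(c_{r+1}c_s-c_rc_{s+1})D_{rs},\qquad \Omega=\sum_{r<s}(s-r)c_rc_sD_{rs}.\tag{3}$$

**Lemma 1.** *For all $x\ge0$, we have $0\le\pi_l\le\kappa$ and $\kappa\ge\phi/\beta$.*

*Proof.* Since $c$ is log-concave and non-increasing, $0\le c_{r+1}c_s-c_rc_{s+1}\le c_rc_s$ for $r<s$. Hence $0\le R(x_{-l})\le\Omega(x_{-l})\le\Omega(x)$, which is the first claim.

By Newton's inequalities, $r!\,\sigma_r$ is log-concave, so $s\sigma_s\sigma_{r-1}\le r\sigma_r\sigma_{s-1}$ for $r<s$. It follows that
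$$D_{rs}\ge(1-r/s)\,\sigma_r\sigma_{s-1}\ge\frac{\sigma_r\sigma_{s-1}}{r+1}.$$
Using $c_r/(r+1)\ge c_{r+1}/\beta$ and writing $r'=s-1$, we get
$$\beta\Omega\ge\sum_{r\le r'}(r'-r+1)\,c_{r+1}\sigma_r\,c_{r'+1}\sigma_{r'}\ge Z_1^2.$$
The last step holds because $r'-r+1$ is one on the diagonal and at least two elsewhere. The second claim now follows from (2). ∎

In particular, $g$ and $h$ reverse order. The next lemma integrates the two bounds.

**Lemma 2.** *Let $L\ge1$ and $x,x'\ge0$.*

*(a) If $x'\le Lx$ and $\phi(x)=\beta/(1+t)$, then $\phi(x')\ge\beta/(1+Lt)\ge\phi(x)/L$.*

*(b) If $x'\le Lx+(L-1)\eta$, where $\eta\ge0$ and $\sum_l\eta_l\le1$, then $\phi(x')\ge\phi(x)/L$.*

*Proof.* For (a), let $G(s)=\beta/\phi(sx)-1$. By Lemma 1, $sG'(s)=(1-\kappa)\beta/\phi\le G(s)$. Therefore $G(L)\le LG(1)=Lt$.

For (b), follow the path $x(s)=sx+(s-1)\eta$ for $1\le s\le L$. Along it,
$$-s\frac{d}{ds}\log\phi(x(s))=\sum_l\big(x_l(s)+\eta_l\big)\pi_l\le(1-\kappa)+\kappa=1,$$
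so $\phi(x(L))\ge\phi(x)/L$. In both cases the claim follows because $\phi$ is non-increasing. ∎

### B. Proof of convergence

We measure a ratio $L\ge1$ by
$$\theta(L)=\frac{\sqrt L-1}{\sqrt L+1}=\max_{s\ge0}\left(\frac1{1+s}-\frac1{1+Ls}\right).\tag{4}$$
By (4), two probabilities whose odds are within a factor $L$ differ by at most $\theta(L)$. The substitution $s=t/(1+w)$ also gives, for $w,t\ge0$,
$$\frac{w}{1+w+t}-\frac{w}{1+w+Lt}\le\frac{w}{1+w}\,\theta(L).\tag{5}$$

**Lemma 3.** *Let $K=1+W_*$, and define $L'$ by $\theta(L')=\theta(K)\theta(L)$. If $\mu\le\mu'\le L\mu$, then*
$$g(h(\mu))\le g(h(\mu'))\le L'g(h(\mu)).$$

*Proof.* Solving for $L'$ gives $\sqrt{L'}=(1+\sqrt{KL})/(\sqrt K+\sqrt L)$. For $t>0$, put $\omega=K/t+Lt\ge2\sqrt{KL}$. Since $KL+1\ge K+L$,
$$\frac{(K+t)(1+Lt)}{(1+t)(K+Lt)}=\frac{\omega+KL+1}{\omega+K+L}\le L'.$$
The left side is also at most $L'$ when $t=0$.

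Let $\nu=h(\mu)$ and $\nu'=h(\mu')$, and write $\nu_{j\to i}=\beta_j/(1+t)$. Lemma 2(a) gives $\nu'_{j\to i}\ge\beta_j/(1+Lt)$. The preceding inequality then yields
$$1+W_*\nu_{j\to i}/\beta_j\le L'\big(1+W_*\nu'_{j\to i}/\beta_j\big),$$
that is,
$$\psi_{ij}\nu_{j\to i}\le L'\psi_{ij}\nu'_{j\to i}+(L'-1)\beta_j\psi_{ij}/W_*.$$
Lemma 2(b) gives $g(\nu')\le L'g(\nu)$. The other inequality follows from monotonicity. ∎

**Theorem 1.** *BP converges to the same fixed point from every non-negative initialisation. Let $\rho=\theta(1+W)$. Starting from $\nu_0=\mathbf 1$, the deviation after $k\ge1$ iterations is at most*
$$\frac{W}{1+W}\,\rho^k.\tag{6}$$
*In the classical model, (6) also bounds the total variation distance between the current and converged distributions of each target.*

*Proof.* Put $K=1+W$ and define $L_k$ by $\theta(L_k)=\rho^k$, so that $L_1=K$. Note that $\rho=W/(\sqrt K+1)^2\le W/K$.

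*The case $W=W_*$.* Run a second sequence from $\nu'_0=0$, so that $\mu'_0=\mathbf 1$. Lemma 2(b) with $x=0$ gives $\mu_0\ge1/K$. By Lemma 3,
$$\mu_k\le\mu'_k\le L_{k+1}\mu_k.$$
The sequence $\mu_k$ increases, $\mu_k'$ decreases, and $L_k\to1$. Both therefore converge to one fixed point. Any other run has its messages in $[0,1]$ after one update, and is then trapped between these two. This part of the argument does not need $W_*\le W^*$, so it proves convergence in all cases.

We now have $\nu_*\le\nu_k$ and $\mu_k\le\mu_*\le L_{k+1}\mu_k$. Lemma 2(a) adds that
$$\nu_{j\to i,k}=\frac{\beta_j}{1+t}\quad\Longrightarrow\quad\nu_{j\to i,*}\ge\frac{\beta_j}{1+L_kt}.\tag{7}$$
With $w=\beta_j\psi_{ij}\mu_{i\to j,*}\le W$, it follows that
$$\hat p_{ij,k}-\hat p_{ij,*}\le\frac{w}{1+w+t}-\frac{w}{1+w+L_kt},$$
which is at most (6) by (5). In the other direction, the odds of $\hat p_{ij,*}$ are at most $L_{k+1}$ times those of $\hat p_{ij,k}$. The difference is then at most $\rho^{k+1}$, which is at most (6).

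In the classical model $\hat p_{i0,k}\le\hat p_{i0,*}$, so the total variation distance is attained on a set $J$ of measurements. Put
$$s_k=\sum_{j\in J}\psi_{ij}\nu_{j\to i,k},\qquad a=1+\sum_{j\notin J}\psi_{ij}\nu_{j\to i,k}.$$
The distance is at most $s_k/(a+s_k)-s_*/(a+s_*)$. By (7), $\nu_*\ge f(\nu_k)$ for the convex function $f(y)=y/(L_k-(L_k-1)y)$ on $[0,1]$. Since $f(0)=0$ and $\sum_{j\in J}\psi_{ij}\le aW$, Jensen's inequality gives $s_*/(aW)\ge f(s_k/(aW))$. For non-empty $J$, write $s_k/(aW)=1/(1+t)$ and apply (5) with $w=W$.

*The case $W=W^*$.* Lemma 2(b) gives $\nu_*\le\nu_0\le K\nu_*$. Lemma 3, with targets and measurements exchanged, gives $\nu_*\le\nu_k\le L_{k+1}\nu_*$. Then Lemma 2(a) gives $\mu_k\le\mu_*\le L_{k+1}\mu_k$. The odds of every edge, and in the classical model of every set $J$, are thus within a factor $L_{k+1}$ of their limits. The differences are at most $\rho^{k+1}$. ∎

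### B. Interpretation of complexity

Since $\log(1/\rho)\ge2/\sqrt{1+W}$, it suffices to run
$$k\ge\tfrac12\sqrt{1+W}\,\log(1/\epsilon)$$
iterations. The hardest experiment in [1] has $W_*\approx300$, for which a bound of about 3000 iterations is reported at $\epsilon=10^{-3}$. For these values, (6) gives 60. The next theorem shows that 60 cannot be lowered.

**Theorem 2.** *For every $W>0$ and $k\ge1$, the supremum of the deviation over classical models with $W_*\le W$ equals (6). Any estimate of a target's converged beliefs that depends only on the weighted subgraph induced by the nodes within distance $2k+1$ has worst-case deviation at least half of (6).*

*Proof.* Expression (6) increases with $W$, so Theorem 1 gives the upper bound. For the lower bound, fix $0<w<W$ and put $K=1+w$ and $\rho=\theta(K)$. We build trees $\mathcal T_\ell$, each rooted at a measurement.

- The root of $\mathcal T_0$ is joined to leaf targets by edges of total weight $d_0$.
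- For $1\le\ell\le k$, the root of $\mathcal T_\ell$ is joined to targets by edges of total weight $d_\ell$. Each of these targets is joined, with weight $w$, to the root of its own copy of $\mathcal T_{\ell-1}$.

Take $d_\ell=K$ for $1\le\ell<k$ and $d_k=K^{3/2}$, and split every total $d_\ell$ into edges of weight at most $W-w$. Finally, join one more target to the root of $\mathcal T_k$ with weight $w$. The resulting model has $W_*\le W$.

Write $1/(1+t_\ell)$ for the message from the root of $\mathcal T_\ell$ to its parent. Then
$$t_\ell=d_\ell\,\frac{1+t_{\ell-1}}{K+t_{\ell-1}},$$
and the belief of the last target is $w/(K+t_k)$. Its value at iteration $k$ is obtained from $t_0=0$, and its converged value from $t_0=d_0$.

The map $t\mapsto K(1+t)/(K+t)$ multiplies $(\sqrt K-t)/(\sqrt K+t)$ by $\rho$. For $t_0=0$ and $t_0\to\infty$ we therefore get, respectively,
$$t_k=K\,\frac{1\mp\rho^k}{1\pm\rho^k},\qquad \frac{w}{K+t_k}=\frac wK\cdot\frac{1\pm\rho^k}2.$$
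The two beliefs differ by $(w/K)\rho^k$, which tends to (6) as $w\to W$.

Deleting the leaves of every $\mathcal T_0$ makes the first value the converged belief. This leaves the subgraph within distance $2k+1$ unchanged, which proves the second claim. ∎

## IV. Beliefs in nearly linear time

### A. Formulation

Theorem 2 shows that a faster method needs non-local steps. We use linear solves, in coordinates in which a linearisation bounds the BP update globally.

Collect the values $\log\nu_{j\to i}$ and $-\log\mu_{i\to j}$ in a vector $u$. Let $T(u)$ be the result of updating all messages simultaneously. The map $T$ preserves order. Its Jacobian $P=T'(u)$ has the entries $x_l\pi_l\ge0$ of Section III-A. From now on, $\kappa=\mathbf 1-P\mathbf 1>0$ denotes the vector of the corresponding values of $\kappa$. Put $q=4b$.

**Lemma 4.** *For all vectors $u,y$ and for $a=\pm q$,*
$$\exp\big(a[T(u+y)-T(u)]\big)\le\kappa+Pe^{ay}.$$

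*Proof.* Consider one message, and define
$$f(\xi_0,\xi)=\xi_0-\log\phi(e^{\xi-\xi_0\mathbf 1}).$$
Its gradient is the probability vector $(P_0,P_1,\dots)=(\kappa,x_1\pi_1,\dots)$. Its Hessian $H$ therefore satisfies $H\mathbf 1=0$.

By (2) and (3), each $P_l$ is either identically zero or a ratio of two homogeneous polynomials of degree $2b$ in $(e^{\xi_0},e^\xi)$, with non-negative coefficients. The logarithm of such a polynomial has a non-negative gradient in $(\xi_0,\xi)$ whose entries sum to $2b$. Hence $\sum_{l'}|H_{ll'}|\le qP_l$.

Given a vector $\eta$, let $\bar\eta$ be $\eta$ minus its mean under $(P_l)$. Then
$$|\eta^\top H\eta|=|\bar\eta^\top H\bar\eta|\le\sum_{l,l'}|H_{ll'}|\,\frac{\bar\eta_l^2+\bar\eta_{l'}^2}{2}\le q\operatorname{Var}_P(\eta).$$
Each component $T_e$ has the form $f(0,\log\psi+u)$ or $-f(0,\log\psi-u)$. Its Hessian thus obeys the same bound, with $\eta_0=0$.

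Now let $G(z)=\exp\big(aT_e(u+a^{-1}\log z)\big)$ for $z>0$. Along a straight line $z(t)$, with $\eta=\dot z/z$ and derivatives taken at the current point,
$$\ddot G/G=a^{-1}\nabla^2T_e[\eta,\eta]-\operatorname{Var}_P(\eta)\le0.$$
So $G$ is concave and lies below its tangent at $z=\mathbf 1$. Taking $z=e^{ay}$ gives the claim. ∎

### B. Proof of convergence

Call $u$ *admissible* if $T(u)\le u$ and all its messages $\nu$ are at most one. The iterates of $T$ from an admissible $u$ decrease, and by Theorem 1 they converge to $u_*$. Hence $u\ge u_*$. We measure the distance by
$$M(u)=\max_e\exp\big(q(u-u_*)_e\big)\ge1.$$
Put $\gamma=e^{q(T(u)-u)}\le\mathbf 1$ and $\Gamma=\operatorname{diag}(\gamma)$. Let $z$ solve
$$z=\Gamma(\kappa+Pz).\tag{8}$$
The row sums of $\Gamma P$ are below one, so $(I-\Gamma P)^{-1}\ge0$ and $0<z\le\mathbf 1$. We call $\tilde z$ a *$\delta$-step* if
$$\tilde z\ge\Gamma(\kappa+P\tilde z),\qquad z\le\tilde z\le\min(\mathbf 1,z+\delta\mathbf 1).$$

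**Lemma 5.** *If $u$ is admissible and $\tilde z$ is a $\delta$-step, then $u^+=u+q^{-1}\log\tilde z$ is admissible, and*
$$M(u^+)-1\le(\tfrac12+\delta)\,(M(u)-1)+\delta.$$

*Proof.* Lemma 4 with $a=q$ gives
$$e^{q[T(u^+)-T(u)]}\le\kappa+P\tilde z\le\Gamma^{-1}\tilde z=e^{q[u^+-T(u)]}.$$
Thus $T(u^+)\le u^+\le u$, and $u^+$ is admissible.

Let $X=e^{q(u-u_*)}$ and $M=M(u)$. Lemma 4 with $a=-q$ and $y=u_*-u$ gives $\Gamma X\le\kappa+PX$. Equivalently, $P(X-\mathbf 1)\ge\Gamma X-\mathbf 1$. Hence, componentwise,
$$(I-\Gamma P)(X-\mathbf 1)\le(1-\gamma)\big((1+\gamma)X-1\big)\le(2M-1)(1-\gamma).$$
By (8), $(I-\Gamma P)(\mathbf 1-z)=\mathbf 1-\gamma$. Applying the non-negative inverse gives $X-\mathbf 1\le(2M-1)(\mathbf 1-z)$. Therefore
$$X_ez_e\le\frac{X_e(2M-X_e)}{2M-1}\le\frac{M^2}{2M-1}\le\frac{M+1}2.$$
Finally, $M(u^+)=\max_eX_e\tilde z_e\le(M+1)/2+\delta M$. ∎

### C. Simplified linear system

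A node of degree $\Delta$ contributes about $\Delta^2$ entries to $P$, so we cannot afford to write $P$ down. The recursion (1) provides an equivalent sparse system whose coefficients are still non-negative.

**Lemma 6.** *For admissible $u$ and $0<\delta<\frac12$, a $\delta$-step can be found in $b^2|E|\operatorname{polylog}(b|E|(1+W_*)/\delta)$ expected operations.*

*Proof.* Consider a node with inputs $x_1,\dots,x_\Delta$. By (2), the entry of $P$ for the outgoing message on edge $e$ and the incoming message on edge $l\ne e$ is
$$P_{el}=\frac{x_lR(x_{-e,-l})}{Z_0(x_{-e})Z_1(x_{-e})}.$$
All the values $Z_0(x_{-e})$ and $Z_1(x_{-e})$ are obtained in $O(b^2\Delta)$ operations from the symmetric polynomials of the prefixes and suffixes of $x$.

Let $A_l$ be the matrix of the recursion (1) with $t=x_l$. It is non-negative, has dimension $O(b^2)$, and has at most four non-zero entries per row. Let $D^0$ be the vector of minors of the empty list, and let $\alpha\ge0$ be the vector of coefficients of $R$ in (3). Compute recursively
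$$v_l=A_{l-1}\cdots A_1D^0,\qquad \alpha_e^\top=\alpha^\top A_\Delta\cdots A_{e+1}.$$
For $l<e$ we have $R(x_{-e,-l})=\alpha_e^\top A_{e-1}\cdots A_{l+1}v_l$. Let $z_l$ be the unknown attached to incoming message $l$, and define
$$Y_1(z)=0,\qquad Y_{l+1}(z)=A_lY_l(z)+x_lz_lv_l.$$
Then
$$\sum_{l<e}P_{el}z_l=\frac{\alpha_e^\top Y_e(z)}{Z_0(x_{-e})Z_1(x_{-e})}.$$

Introduce the components of $Y_l(z)/Y_l(\mathbf 1)$ as auxiliary unknowns, omitting those for which $Y_l$ vanishes identically. Each is a convex combination of at most five unknowns, which are either earlier auxiliary unknowns or components of $z$. Treat the terms with $l>e$ in the same way, in reverse order.

This turns (8) into a system $\zeta=Q\zeta+a$, in which $Q$ is substochastic with $O(b^2|E|)$ non-zero entries, and $0\le a\le\mathbf 1$.

The chain of $Q$ alternates between $\mu$ states and $\nu$ states, with at most $|E|$ auxiliary states in between. At a $\mu$ state, Lemma 1 and admissibility give
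$$1-\kappa_e\le\kappa_e\sum_lx_l\le\kappa_eW_*.$$
The chain is therefore killed there with probability at least $1/(1+W_*)$. Its expected lifetime is at most $\tau=O(|E|(1+W_*))$.

Put $\eta=\delta/(2\tau)$. Solve the system with right-hand side $a+\eta\mathbf 1$, to residual at most $\eta$. The result satisfies
$$0\le(I-Q)\tilde\zeta-a\le2\eta\mathbf 1,$$
so $\zeta\le\tilde\zeta\le\zeta+\delta\mathbf 1$. Let $\hat z$ be the message part of $\tilde\zeta$. Substituting the inequalities for the auxiliary unknowns in order shows that $\hat z\ge\Gamma(\kappa+P\hat z)$. The vector $\mathbf 1$ satisfies this inequality too. Hence so does $\tilde z=\min(\hat z,\mathbf 1)$, which is a $\delta$-step. ∎

### D. Algorithm and bound on complexity

Exchange targets and measurements if necessary, so that $W=W_*$. Given $0<\epsilon<\frac12$, proceed as follows.

1. Run one BP iteration, and form $u$ from $(\mu_0,\nu_1)$.
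2. Repeat $\lceil4q\log(1+W)+4\log(2/\epsilon)\rceil$ times: find an $(\epsilon/8)$-step $\tilde z$ by Lemma 6, and replace $u$ by $u+q^{-1}\log\tilde z$.
3. Return the messages in $u$ and their beliefs.

**Theorem 3.** *The algorithm returns every message and every belief $\hat p_{ij}$ within a factor $1+\epsilon$ of its converged value. Its expected number of operations is*
$$b^3|E|\operatorname{polylog}\big(b|E|(1+W)/\epsilon\big).$$

*Proof.* The map $T$ sends $(\mu_0,\nu_1)$ to $(\mu_1,\nu_1)$, and $\mu_1\ge\mu_0$, so the starting point is admissible. The proof of Theorem 1 gives $\mu_*\le(1+W)\mu_0$ and $\nu_1\le(1+W)\nu_*$. Initially, therefore, $M\le(1+W)^q$.

By Lemma 5, after $n$ steps
$$M-1\le(3/4)^n(1+W)^q+\epsilon/2.$$
This is at most $\epsilon$ on termination. Each message is then within a factor $(1+\epsilon)^{1/q}$ of its limit. The odds of each belief, and hence the belief itself, are within a factor $1+\epsilon$. The cost follows from Lemma 6. ∎

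## V. Very large weights

### A. Formulation

With certain detection and no false alarms, $W$ is infinite and the preceding bounds say nothing. We treat this regime in the classical model, measuring accuracy by the Bethe free energy [2], [11]:
$$F(x)=\sum_{e\in E}\Big[x_e\log\frac{x_e}{\psi_e}-(1-x_e)\log(1-x_e)\Big]+\sum_vx_v\log x_v.$$
Here $x_v=1-\sum_{e\ni v}x_e$. The domain $\mathcal P$ is given by $x_r\ge0$ for every edge or node $r$. Let $I_v$ consist of $v$ and its edges, so that $(x_r)_{r\in I_v}$ is a probability vector.

Put $C=1+\max_e|\log\psi_e|$ and $N=|E|C/\epsilon$, where $0<\epsilon<\frac12$. On $\mathcal P$ we have $|F|=O(|E|C)$. Convexity of $F$ is due to Vontobel [2]. We need a stronger property.

**Lemma 7.** *Take a line through an interior point $x$ in direction $d$. Put $d_v=-\sum_{e\ni v}d_e$ and $\eta_r=d_r/x_r$. Along this line, $F''\ge0$ and $|F'''|\le4\|\eta\|_\infty F''$.*

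*Proof.* Let $S_v=\sum_{r\in I_v}[x_r\log x_r-(1-x_r)\log(1-x_r)]$. Up to a linear term,
$$2F=\sum_v\big[S_v+x_v\log x_v+(1-x_v)\log(1-x_v)\big].$$
For $r\in I_v$, the quantity $-d_r/(1-x_r)$ is a weighted average of the other $\eta_s$. Its modulus is thus at most $\|\eta\|_\infty$, and the claims follow for the last two terms in the bracket.

With $V=\sum_{r\in I_v}x_r\eta_r^2$, we have
$$S_v''=V-\sum_r\frac{x_r^2\eta_r^2}{1-x_r}=\sum_r\ \sum_{\{s,s'\}\subseteq I_v\setminus\{r\}}\frac{x_rx_sx_{s'}}{1-x_r}(\eta_s-\eta_{s'})^2.$$
To check the second equality, use $\sum_rx_r\eta_r=0$, which gives
$$\sum_{\{s,s'\}\subseteq I_v\setminus\{r\}}x_sx_{s'}(\eta_s-\eta_{s'})^2=(1-x_r)V-x_r\eta_r^2.$$
Every term of the double sum is non-negative. Since $\eta_s'=-\eta_s^2$, its derivative is the term itself multiplied by $\eta_r+d_r/(1-x_r)-\eta_s-\eta_{s'}$. This factor has modulus at most $4\|\eta\|_\infty$. ∎

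Let $\Delta_v$ be the degree of $v$. Define
$$x^0_{ij}=\frac1{2(\Delta_i+\Delta_j)},\qquad w_e=4,\qquad w_v=8\Delta_vx^0_v\ge4,$$
$$B=-\sum_rw_r\log x_r,\qquad f_t=tF+B.$$
Then $\nabla B(x^0)=0$, and $\vartheta=\sum_rw_r\le20|E|$. Along any line,
$$B''\ge4\|\eta\|_\infty^2,\qquad |B'''|\le2\|\eta\|_\infty B'',\qquad (B')^2\le\vartheta B''.$$
Together with Lemma 7, these give $|f_t'''|\le2(f_t'')^{3/2}$. In other words, $f_t$ is self-concordant.

**Lemma 8.** *Suppose that $t$, $1/t$ and all $1/x_r$ are at most $N^{O(1)}$. Then the Newton direction of $f_t$ at $x$ can be found to any accuracy $N^{-O(1)}$ in $|E|\operatorname{polylog}N$ expected operations.*

*Proof.* Let $d$ be the Newton direction. Put $\chi_r=w_r/(tx_r^2)$, $G=-\nabla f_t/t$ and $\bar\xi_v=-(1/x_v+\chi_v)d_v$. For $e=ij$, the Newton equation reads
$$\Big(\frac1{x_e}-\frac1{1-x_e}+\chi_e\Big)d_e+\bar\xi_i+\bar\xi_j=G_e.$$
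For $r\in I_v$, define
$$\xi_{vr}=\bar\xi_v+\frac{d_r}{x_r},\qquad y_{vr}=\bar\xi_v-\frac{d_r}{1-x_r},\qquad a_r=\frac{\chi_rx_r(1-x_r)}{1+\chi_rx_r(1-x_r)}.$$
Then $d_r=x_r(1-x_r)(\xi_{vr}-y_{vr})$. If $v'$ denotes the other end of $e$, substitution gives
$$y_{vr}=\sum_{s\in I_v\setminus\{r\}}\frac{x_s}{1-x_r}\,\xi_{vs},\qquad \xi_{vv}=a_vy_{vv},$$
$$\xi_{ve}=a_ey_{ve}+(1-a_e)(G_e-y_{v'e}).$$

Reverse the signs of all unknowns at measurement nodes. The system becomes substochastic. Each $y_{vr}$ is a convex combination of a weighted prefix average and a weighted suffix average of the $\xi_{vs}$. Introducing these averages as unknowns leaves $O(|E|)$ non-zero coefficients.

Within $O(|E|)$ steps, the associated chain is killed or reaches some $y_{ve}$. From there it passes to $\xi_{vv}$ and is killed with probability at least $x_v(1-a_v)\ge N^{-O(1)}$. Its expected lifetime is therefore $N^{O(1)}$. The system has a unique solution, which the solver approximates and from which we recover $d$. ∎

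### B. Bound on complexity

We use two standard facts about self-concordant functions [12, Section 4.1]. Let $\|\cdot\|_x$ be the norm given by $\nabla^2f_t(x)$, let $\|\cdot\|^*_x$ be its dual, and put $\lambda_t(x)=\|\nabla f_t(x)\|_x^*$.

First, if $\lambda_t(x)<1$, then the minimiser $x^t$ of $f_t$ satisfies
$$\|x-x^t\|_x\le\frac{\lambda_t(x)}{1-\lambda_t(x)}.\tag{9}$$
Second, if $s=\|d\|_x<1$, then $x+d$ is interior, and its Hessian lies between $(1-s)^2$ and $(1-s)^{-2}$ times the Hessian at $x$. Integrating this along the segment gives
$$\lambda_t(x+d)\le\frac{\|\nabla f_t(x)+\nabla^2f_t(x)d\|_x^*}{1-s}+\frac{s^2}{(1-s)^2}.\tag{10}$$

**Theorem 4.** *A point $x\in\mathcal P$ with $F(x)\le\min F+\epsilon$ can be found in $|E|^{3/2}\operatorname{polylog}(|E|C/\epsilon)$ expected operations.*

*Proof.* Start at $x^0$, with $t=N^{-O(1)}$ small enough that $\lambda_t(x^0)\le1/10$. In each round, replace $t$ by $t'=(1+\omega)t$, where $\omega=1/(20\sqrt\vartheta)$. Since
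$$\nabla f_{t'}=(1+\omega)\nabla f_t-\omega\nabla B,\qquad \nabla^2f_{t'}\succeq\nabla^2f_t\succeq\nabla^2B,$$
we have $\lambda_{t'}\le(1+\omega)/10+1/20\le1/6$. Take a Newton step with error at most $1/100$ in $\|\cdot\|_x$. By (10), this restores $\lambda_{t'}\le1/10$. Stop when $t\ge2\vartheta/\epsilon$, which takes $O(\sqrt{|E|}\log N)$ rounds.

For any $y\in\mathcal P$, convexity and $t\nabla F(x^t)=-\nabla B(x^t)$ give
$$t\,[F(x^t)-F(y)]\le\vartheta-\sum_rw_r\,y_r/x^t_r.\tag{11}$$
Taking $y=x^0$ shows that $x^t_r\ge N^{-O(1)}$. By (9), the current iterate has $x_r\ge x_r^t/2$. So Lemma 8 applies in every round, and the Hessian is bounded by $N^{O(1)}$, so the accuracy that it provides is sufficient.

On termination, (11) gives $F(x^t)-\min F\le\vartheta/t$. By (9),
$$t\,[F(x)-F(x^t)]\le\|t\nabla F(x)\|_x^*\,\|x-x^t\|_x\le\frac{1/10+\sqrt\vartheta}{9}\le\vartheta.$$
The total gap is at most $2\vartheta/t\le\epsilon$. ∎

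For a square matrix $\psi$ with positive permanent, the Bethe permanent is $e^{-F_0}$, where $F_0$ is the minimum of $F$ on the face of $\mathcal P$ where every $x_v$ vanishes [2].

**Corollary 1.** *Let an $n\times n$ matrix with positive permanent have $m$ non-zero entries, all in $[1,U]$. Its Bethe permanent can be found within a factor $e^{\epsilon}$ in $m^{3/2}\operatorname{polylog}(m\log(3U)/\epsilon)$ expected operations. If all entries are positive, $n^2\operatorname{polylog}(nU/\epsilon)$ operations suffice.*

*Proof.* Put $\delta(x)=n-\sum_ex_e$. Multiplying the weights by $e^\Lambda$ replaces $F$ by $F+\Lambda\delta$, up to a known constant. Let $x$ minimise this function.

Write $x$ as a convex combination of matchings. The imperfect matchings have total coefficient at most $\delta=\delta(x)$. Replacing them by a perfect matching moves each coordinate by at most $\delta$. Hence
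$$F(x)\le F(x)+\Lambda\delta\le F_0,$$
and, if $\delta\le1$, also $F_0\le F(x)+O(mC\sqrt\delta)$.

The displayed inequality gives $\delta=O(mC/\Lambda)$. So a choice $\Lambda=N^{O(1)}$ brings the minimum within $\epsilon/2$ of $F_0$, and Theorem 4 proves the first claim.

The stationarity condition is $x_{ij}(1-x_{ij})=e^\Lambda\psi_{ij}x_ix_j$. The converged beliefs satisfy it, because they have $x_i=\mu_{i\to j}(1-x_{ij})$ and $x_j=\nu_{j\to i}(1-x_{ij})$. By convexity, we may take $x$ to be these beliefs.

For a positive matrix it follows that $\delta^2=\sum_{i,j}x_ix_j\le n^2e^{-\Lambda}/4$. Now $e^\Lambda=N^{O(1)}$ suffices, and $W\le nUe^\Lambda$. Theorem 3 gives the coordinates of $x$ to accuracy $N^{-O(1)}$, which is enough to evaluate the minimum. ∎

## VI. Relationship to other methods

### A. Correlation decay

For matchings with common weight $\lambda$ and maximum degree $\Delta$, the factor $\theta(1+\lambda\Delta)$ appears in [5], with prefactor $\log(1+\lambda\Delta)$. The idea of analysing two half-iterations together also comes from that work. Theorems 1 and 2 add the exact value for every $k$, and the extension to log-concave cardinality weights.

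The function $\theta$ is Birkhoff's contraction coefficient [13], and its use as a distance is developed in [14]. Monotonicity, strict subhomogeneity and convergence in the log-concave model are due to Salez [3], and Lemma 1 makes the first two quantitative. Work on sampling from such models [15], [16] bounds influences in the exact distribution, which is a different question from the one studied here.

### B. Newton's method and matrix scaling

Equation (8) is a Newton step in the variables $e^{qu}$, an exponential substitution of Cole–Hopf type. The comparison argument in Lemma 5 is in the spirit of the analyses of Newton's method for monotone polynomial systems in [17], [18].

For matrix scaling, second-order steps were combined with Laplacian solvers in [19], [20]. In particular, [19] gives both a method that is nearly linear for well-conditioned inputs and an $m^{3/2}$ interior point method. Theorems 3 and 4 are their counterparts for the Bethe approximation.

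Those algorithms, and the convex flow algorithm of [21], do not apply directly, because the edge terms of $F$ are concave for $x_e>\frac12$. Lemmas 6 and 8 avoid this difficulty by passing to directed systems on the messages.

## VII. Conclusion

In the worst case, BP needs order $\sqrt W\log(1/\epsilon)$ iterations for large $W$, and so does every local method. The same beliefs can be computed in nearly linear time with only polylogarithmic dependence on $W$, even when targets and measurements take part in several associations.

These results concern the converged beliefs, and do not bound their error relative to the exact marginals. The algorithms of Sections IV and V rely on asymptotically fast solvers, and we have not tested them numerically. We leave open whether the exponent $3/2$ in Theorem 4 can be reduced to one.
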